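\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A curl--divergence criterion for non-reversible SDEs]{Entropy dissipation with an unknown invariant distribution: A curl--divergence criterion for non-reversible stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the irreversibility of a diffusion $dX_t=b(X_t)dt+\sqrt2\,dB_t$ in terms of its drift alone. Suppose that in every two-dimensional plane the curl of $b$ is at most $K$ times its negative divergence. We prove that $b=-(\I+J)\nabla U+\nabla\cdot J$, where $e^{-U}$ is the unknown invariant density and $J$ is a skew-symmetric matrix field of operator norm at most $K$. Hence the strong sector condition holds with constant $K$, in every dimension and at every temperature. The constant is optimal, and for monotone drifts the criterion has a converse. As a consequence, the classical Bakry--\'Emery constant $\lambda$ of the drift controls the relative Fisher information: $\FI(p_t\|\pi)\le(1+K^2)e^{-2\lambda t}\FI(p_0\|\pi)$. We also obtain analyticity of the transition semigroups of dissipative non-gradient stochastic evolution equations. The proof is a Gamma calculus for two-forms in the trace norm.
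\end{abstract}
\maketitle

\section{Introduction}
A stochastic system out of equilibrium is usually specified by its drift, and its invariant distribution has no formula. Consider the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sqrt2\,dB_t
\end{equation}
in $\R^d$, with invariant density $\pi$. Its irreversible part is the vector field $\gamma=\nabla\log\pi-b$, which is as unknown as $\pi$ is.

For a gradient drift, $\gamma$ vanishes. The generator is then self-adjoint, and strong convexity of the potential makes both the relative entropy and the relative Fisher information decay exponentially \cite{BE}. For a general drift, a bound on the symmetric part of $\nabla b$ still gives the log-Sobolev inequality and the decay of entropy, with no knowledge of $\pi$ \cite{BG,CG}; see \cite{MW} for weaker hypotheses. Those arguments give no control of $\gamma$. The known curvature criteria for the decay of Fisher information \cite{AC,ACJ,FJ,FL,FZL} are instead conditions on $\gamma$ and on $\nabla^2\log\pi$. Feng and Li point out this divide in \cite[Section 2.2]{FL}: their information Gamma calculus needs a formula for $\pi$, the classical calculus does not, and they leave open how to combine the two. Their explicit example is $b=-(\I+\mathbb J)\nabla U$, with a constant skew-symmetric matrix $\mathbb J$.

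This paper shows that this example, with a variable matrix, covers a large class of drifts, which can be recognized from $\nabla b$ alone. In the plane the hypothesis is
\begin{equation*}
|\partial_1b_2-\partial_2b_1|\le-K\,\nabla\cdot b .
\end{equation*}
In $\R^d$ we require the same inequality along every two-dimensional plane. This includes every Lipschitz contractive drift, and also some drifts with several stable equilibria. The conclusion is that $\pi\gamma=-\nabla\cdot(\pi J)$ for a skew-symmetric field $J$ with $\|J\|\le K$. The decay of Fisher information at the classical Bakry--\'Emery rate follows, with prefactor $1+K^2$. So does the strong sector condition, with the sharp constant $K$.

The sector condition is the standard hypothesis under which reversible methods extend to non-reversible processes. It underlies non-symmetric Dirichlet forms \cite{MR}, central limit theorems \cite{KLO} and comparisons of capacities \cite{GL}. For diffusions on $\R^d$ and on Hilbert spaces, sector estimates and analyticity are well understood when the drift is linear \cite{Fu,CFMP,MvN}, and are available under assumptions on a given invariant density \cite{MPRS}. Non-gradient perturbations of convex gradient systems are studied in \cite{DL}. Eigenvalue bounds for Markov chains and for diffusions on the circle are given in \cite{KOI}. The existence of some skew-symmetric $J$, with no bound on its size, is well known \cite{Ao,MCF,DP}. Its size at low temperature is studied in \cite{HHS,Mi}, starting from assumptions on the stationary solution. We know of no earlier dimension-free bound on $J$, or on the sector constant, for nonlinear drifts with unknown invariant distribution.

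Section \ref{sec2} states the results. Section \ref{sec3} proves the bound on $J$, its converse and its spectral consequences. Section \ref{sec4} proves the dissipation of Fisher information, and Section \ref{sec5} gives examples.

\section{Main result}\label{sec2}
\subsection{Notations}
Let $d\ge2$ and $b\in C^\infty(\R^d;\R^d)$. We assume that \eqref{sde} does not explode and has an invariant probability measure. Its density $\pi$ is then smooth and positive. Set
\begin{equation*}
Lf=\Delta f+(b,\nabla f),\qquad P_tf(x)=\mathbb E_xf(X_t),\qquad \gamma=\nabla\log\pi-b,
\end{equation*}
so that $\nabla\cdot(\pi\gamma)=0$. The density of $X_t$ is $p_t$. Integrals are taken with respect to Lebesgue measure.

For a vector field $\alpha$ and matrix fields $M,N$ we write
\begin{equation*}
(\nabla\alpha)_{ij}=\partial_j\alpha_i,\quad \curl\alpha=\nabla\alpha-\nabla\alpha^\ts,\quad (\nabla\cdot M)_i=\sum_j\partial_jM_{ij},\quad M:N=\tr(M^\ts N).
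\end{equation*}
The operator norm is $\|M\|$. We put $|M|=(M^\ts M)^{1/2}$, and $\|M\|_1=\tr|M|$ is the trace norm. Split the Jacobian of the drift as
\begin{equation*}
\nabla b=-S+A,\qquad S=S^\ts,\quad A=-A^\ts .
\end{equation*}
Thus $S$ is the classical Bakry--\'Emery tensor of $L$.

The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$, and $H^1(\pi)$ is the space of $f$ with $f,\nabla f\in L^2(\pi)$. Fix $\chi\in C_c^\infty(\R^d;[0,1])$ equal to one near the origin, and let $\chi_R(x)=\chi(x/R)$. Cutting off and mollifying shows that $C_c^\infty$ is dense in $H^1(\pi)$. For a probability density $p=h\pi$,
\begin{equation*}
\KL(p\|\pi)=\int h\log h\,\pi,\qquad \FI(p\|\pi)=4\int|\nabla\sqrt h|^2\pi=\int\Big|\nabla\log\frac p\pi\Big|^2p,
\end{equation*}
with $\FI=\infty$ if $\sqrt h\notin H^1(\pi)$.

\subsection{Main results}
\begin{definition}
Let $K>0$. The drift $b$ satisfies the \emph{curl--divergence condition} with constant $K$ if
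\begin{equation}\label{C}\tag{$\mathrm C_K$}
2\,|(A(x)u,v)|\le K\big[(S(x)u,u)+(S(x)v,v)\big]
\end{equation}
for all $x$ and all orthonormal pairs $u,v\in\R^d$.
\end{definition}

The left side is the absolute value of the curl of $b$ along the plane spanned by $u,v$. The bracket is minus the divergence along that plane. The condition is preserved when $b$ is multiplied by a positive number, and when the gradient of a concave function is added to $b$. It allows $S$ to have one negative eigenvalue. If $S\succeq\lambda\I$ with $\lambda>0$, it holds for any $K\ge\sup_x\|A(x)\|/\lambda$.

\begin{definition}
A \emph{stream matrix} for $b$ is a bounded measurable field $J$ of skew-symmetric matrices such that $\pi\gamma=-\nabla\cdot(\pi J)$ in distributions. Equivalently, with $\pi=e^{-U}$,
\begin{equation*}
b=-(\I+J)\nabla U+\nabla\cdot J .
\end{equation*}
\end{definition}

In weak form the definition reads
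\begin{equation}\label{weak}
\int(\gamma,\alpha)\,\pi=\frac12\int J:\curl\alpha\;\pi,\qquad\alpha\in C_c^\infty(\R^d;\R^d).
\end{equation}
Taking $\alpha=f\nabla g$ gives, for smooth $f,g$ one of which has compact support,
\begin{equation}\label{ibp}
-\int f\,Lg\,\pi=\int\big((\I+J)\nabla f,\nabla g\big)\pi .
\end{equation}
Note that $\|\I+J\|^2=1+\|J\|^2$.

\begin{theorem}[Bounded stream matrix]\label{thm1}
If \eqref{C} holds, then $b$ has a stream matrix with $\|J(x)\|\le K$ for almost every $x$.
\end{theorem}

The constant cannot be improved, for any $K$ and $d$; see Example \ref{ex1}.

\begin{corollary}[Sector condition]\label{cor}
Assume \eqref{C}, or more generally that $b$ has a stream matrix with $\|J\|\le K$.
\begin{itemize}
\item[(i)] For all $f,g\in C_c^\infty(\R^d)$,
\begin{equation}\label{sector}
\Big|\int f\,(\gamma,\nabla g)\,\pi\Big|\le K\,\|\nabla f\|_\pi\|\nabla g\|_\pi .
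\end{equation}
\item[(ii)] The numerical range and the spectrum of $-L$ in $L^2(\pi)$ lie in $\{|\mathrm{Im}\,z|\le K\,\mathrm{Re}\,z\}$. The semigroup $P_t$ extends to an analytic semigroup of contractions on the sector $|\arg z|<\arctan(1/K)$.
\item[(iii)] Let $C_P\le\infty$ be the best constant in $\mathrm{Var}_\pi(f)\le C_P\|\nabla f\|_\pi^2$. Let $\tau=\int_0^\infty\|P_t\|\,dt$, with the operator norm taken on mean-zero functions in $L^2(\pi)$. Then
\begin{equation*}
\tau\le C_P\le(1+K^2)\,\tau .
\end{equation*}
\end{itemize}
\end{corollary}

Part (iii) says that the Poincar\'e constant determines the relaxation time up to the factor $1+K^2$. No such comparison holds for general non-reversible processes \cite{EL}.

\begin{theorem}[Fisher information dissipation]\label{thmF}
Assume \eqref{C}, or more generally that $b$ has a stream matrix with $\|J\|\le K$. Suppose that $S(x)\succeq\lambda\I$ for all $x$, where $\lambda\in\R$. Then for every initial density $p_0$ and every $t>0$,
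\begin{align}
\FI(p_t\|\pi)&\le(1+K^2)\,e^{-2\lambda t}\,\FI(p_0\|\pi),\label{F1}\\
\FI(p_t\|\pi)&\le(1+K^2)\,\frac{2\lambda}{e^{2\lambda t}-1}\,\KL(p_0\|\pi).\label{F2}
\end{align}
For $\lambda=0$ the fraction means $1/t$.
\end{theorem}

The next result shows that, for monotone drifts, \eqref{C} is exactly the condition for a sector bound that survives confinement and cooling. Here $b$ itself need not have an invariant distribution.

\begin{theorem}[Converse]\label{thmC}
Suppose that $S\succeq0$. Then \eqref{C} holds if and only if, for every $\theta>0$ and every strongly convex quadratic polynomial $V$, the diffusion with drift $\theta(b-\nabla V)$ satisfies \eqref{sector} with respect to its own invariant density.
\end{theorem}

If no explicit constant is required, the drift may be arbitrary on a compact set. It may have limit cycles or chaotic attractors there.

\begin{theorem}[A condition at infinity]\label{thmI}
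Let $K,\kappa>0$. Suppose that for all $x$ outside a compact set, and all orthonormal $u,v$, the inequality \eqref{C} holds and $(Su,u)+(Sv,v)\ge\kappa$. Then $b$ has a stream matrix. In particular, Corollary \ref{cor} and Theorem \ref{thmF} apply with some finite constant in place of $K$.
\end{theorem}

Since the constant in Theorem \ref{thm1} is dimension-free, analyticity passes to infinite dimensions. Let $H$ be a Hilbert space with orthonormal basis $(e_k)$ and cylindrical Wiener process $W$. Let $\mathcal Ae_k=-a_ke_k$, where $0<a_1\le a_2\le\cdots$ and $\sum_k a_k^{-1}<\infty$.

\begin{corollary}[Stochastic evolution equations]\label{corH}
Let $F\colon H\to H$ be $\Lambda$-Lipschitz, with $(F(x)-F(y),x-y)\le(a_1-\lambda)|x-y|^2$, where $\Lambda,\lambda>0$. Let $\mu$ be the invariant measure of
\begin{equation*}
dX_t=(\mathcal AX_t+F(X_t))\,dt+\sqrt2\,dW_t .
\end{equation*}
Then the transition semigroup extends to an analytic semigroup of contractions of $L^2(\mu)$ on the sector $|\arg z|<\arctan(\lambda/\Lambda)$.
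\end{corollary}

\begin{remark}[Comparison with information Gamma calculus]
The Arnold--Carlen tensor equals $-2\nabla^2\log\pi-S$. The tensor of Feng and Li is built from $\nabla^2\log\pi$, $\nabla\log\pi$ and $\gamma$. Positivity of either tensor makes $\FI(p_t\|\pi)$ monotone. The hypotheses \eqref{C} and $S\succeq\lambda\I$ involve only $\nabla b$, and they cover dynamics whose Fisher information is not monotone (Example \ref{ex4}). A prefactor is therefore necessary in \eqref{F1}. We do not claim that $1+K^2$ is the smallest one.
\end{remark}

\begin{remark}[Comparison with classical Gamma calculus]
The bound $S\succeq\lambda\I$ with $\lambda>0$ places the nonzero spectrum of $-L$ in the half-plane $\mathrm{Re}\,z\ge\lambda$. It does not imply \eqref{sector} for any $K$ (Example \ref{ex5}). Condition \eqref{C} is the corresponding criterion for the imaginary part.
\end{remark}

\begin{remark}[Comparison with Bendixson's criterion]
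Negative divergence along every plane is the hypothesis by which Muldowney \cite{Mu} excludes periodic orbits of $\dot x=b(x)$, extending Bendixson's planar criterion. Corollary \ref{cor}(ii) is a quantitative stochastic counterpart: at every noise level, no mode has angular frequency larger than $K$ times its decay rate.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}
\subsection{Motivation}
In the plane, write $\pi\gamma=(-\partial_2\Psi,\partial_1\Psi)$. Then
\begin{equation*}
\Delta\Psi-(b,\nabla\Psi)=-\pi\,(\partial_1b_2-\partial_2b_1),\qquad \Delta\pi-(b,\nabla\pi)=\pi\,\nabla\cdot b .
\end{equation*}
Under \eqref{C} both $K\pi+\Psi$ and $K\pi-\Psi$ are supersolutions, which suggests $|\Psi|\le K\pi$. In higher dimensions the stream matrix is far from unique, and we argue by duality. The goal is the inequality
\begin{equation}\label{circ}
\Big|\int(\gamma,\alpha)\,\pi\Big|\le\frac K2\int\|\curl\alpha\|_1\,\pi .
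\end{equation}
We prove it on a convex domain in three steps.
\begin{itemize}
\item We show that if $\alpha=\vec L\beta$, where $\vec L$ is the generator acting on one-forms, then the integral on the left equals $\int A:\curl\beta\;\pi$. This removes the unknown field $\gamma$.
\item We bound $\curl\beta$ by $\curl\alpha$, using a Bochner inequality for the trace norm.
\item We show that every $\alpha$ has the form $\vec L\beta$.
\end{itemize}
The extension of a Fokker--Planck operator to forms is classical; see for instance \cite{TK}. The second step is modeled on Kato's inequality for forms \cite{HSU}. Using the trace norm in place of the Hilbert--Schmidt norm is what removes the dimension.

\medskip\noindent\textbf{Notations:} In the next two subsections $\Omega\subset\R^d$ is a bounded smooth convex domain with outer unit normal $\nu$. There, $\pi$ denotes an invariant density of the diffusion reflected normally at $\partial\Omega$, and its normalization is irrelevant. It is smooth and positive on $\overline\Omega$, and $\gamma=\nabla\log\pi-b$ satisfies
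\begin{equation*}
\nabla\cdot(\pi\gamma)=0\quad\text{in }\Omega,\qquad(\gamma,\nu)=0\quad\text{on }\partial\Omega .
\end{equation*}
All fields are smooth on $\overline\Omega$. Since $\pi Lg=\nabla\cdot(\pi\nabla g-g\pi\gamma)$, every function $g$ satisfies
\begin{equation}\label{green}
\int_\Omega(\gamma,\nabla g)\,\pi=0,\qquad\int_\Omega Lg\;\pi=\int_{\partial\Omega}\partial_\nu g\;\pi .
\end{equation}
For a vector field $\beta$ and a skew-symmetric matrix field $\omega$, define
\begin{equation*}
D\beta=\nabla\cdot\beta+(b,\beta),\qquad D\omega=\nabla\cdot\omega+\omega b,\qquad\vec L\beta=L\beta+\nabla b^\ts\beta,
\end{equation*}
where $L$ acts on each component. In particular $\vec L\nabla g=\nabla Lg$.

\subsection{Circulation of the stationary current}
\begin{lemma}\label{lem1}
Let $\omega=\curl\beta$. Then
\begin{align}
\vec L\beta&=\nabla D\beta+D\omega,\label{hodge}\\
\curl\vec L\beta&=L\omega+\nabla b^\ts\omega+\omega\nabla b.\label{comm}
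\end{align}
If $\omega\nu=0$ on $\partial\Omega$, then also
\begin{equation}\label{key}
\int_\Omega(\gamma,\vec L\beta)\,\pi=\int_\Omega(\gamma,D\omega)\,\pi=\int_\Omega A:\omega\;\pi .
\end{equation}
\end{lemma}
\begin{proof}
We sum over repeated indices. Adding the two identities
\begin{align*}
(\nabla D\beta)_i&=\partial_i\partial_j\beta_j+(\partial_ib_j)\beta_j+b_j\partial_i\beta_j,\\
(D\omega)_i&=\Delta\beta_i-\partial_i\partial_j\beta_j+b_j\partial_j\beta_i-b_j\partial_i\beta_j
\end{align*}
gives \eqref{hodge}. Next,
\begin{equation*}
\partial_j(\vec L\beta)_i=L\partial_j\beta_i+\partial_jb_k\,\partial_k\beta_i+\partial_ib_k\,\partial_j\beta_k+(\partial_i\partial_jb_k)\beta_k .
\end{equation*}
Subtracting the same expression with $i$ and $j$ exchanged leaves $L\omega_{ij}+\omega_{ik}\partial_jb_k+\partial_ib_k\,\omega_{kj}$. This is \eqref{comm}.

The first equality in \eqref{key} follows from \eqref{hodge} and \eqref{green}. For the second, substitute $b=\nabla\log\pi-\gamma$ to get
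\begin{equation*}
\pi D\omega=\nabla\cdot(\pi\omega)-\pi\,\omega\gamma .
\end{equation*}
Skew-symmetry gives $(\gamma,\omega\gamma)=0$. Integrating by parts and using $\omega\nu=0$,
\begin{equation*}
\int_\Omega(\gamma,D\omega)\,\pi=-\int_\Omega\nabla\gamma:\omega\;\pi=\int_\Omega(\nabla b-\nabla^2\log\pi):\omega\;\pi .
\end{equation*}
The symmetric matrices $S$ and $\nabla^2\log\pi$ are orthogonal to $\omega$, so only $A$ remains.
\end{proof}

\subsection{Gamma calculus in the trace norm}
Every skew-symmetric matrix can be written as
\begin{equation*}
\omega=\sum_ks_k\,(u_kv_k^\ts-v_ku_k^\ts),\qquad s_k\ge0,
\end{equation*}
where $u_1,v_1,u_2,v_2,\dots$ are orthonormal. Then $|\omega|=\sum_ks_k(u_ku_k^\ts+v_kv_k^\ts)$, and
\begin{equation}\label{normal}
\tr(S|\omega|)=\sum_ks_k\big[(Su_k,u_k)+(Sv_k,v_k)\big],\qquad A:\omega=2\sum_ks_k(u_k,Av_k).
\end{equation}
Hence \eqref{C} implies
\begin{equation}\label{point}
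|A:\omega|\le K\tr(S|\omega|)\qquad\text{for all skew-symmetric }\omega .
\end{equation}

\begin{lemma}\label{lem2}
Let $\omega=\curl\beta$ satisfy $\omega\nu=0$ on $\partial\Omega$. Then
\begin{equation*}
2\int_\Omega\tr(S|\omega|)\,\pi\le\int_\Omega\|\curl\vec L\beta\|_1\,\pi .
\end{equation*}
\end{lemma}
\begin{proof}
For $\delta>0$ put $N(\omega)=\tr(\omega^\ts\omega+\delta^2\I)^{1/2}$. This is a smooth function on skew-symmetric matrices. It is convex, because it is the trace of the convex function $s\mapsto\sqrt{s^2+\delta^2}$ applied to the Hermitian matrix $i\omega$. Its gradient is
\begin{equation*}
G=\omega\,(\omega^\ts\omega+\delta^2\I)^{-1/2}.
\end{equation*}
Since $\omega$ commutes with $\omega^\ts\omega=-\omega^2$, the matrix $G$ is skew-symmetric and has the same kernel as $\omega$. Moreover $\|G\|\le1$, and
\begin{equation*}
T:=G^\ts\omega=\omega G^\ts=\omega^\ts\omega\,(\omega^\ts\omega+\delta^2\I)^{-1/2}\succeq0 .
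\end{equation*}
As $T$ is symmetric, $G:(\nabla b^\ts\omega)=G:(\omega\nabla b)=-\tr(ST)$. Convexity and \eqref{comm} give
\begin{equation}\label{bochner}
L\,N(\omega)\ge G:L\omega=G:\curl\vec L\beta+2\tr(ST)\ge-\|\curl\vec L\beta\|_1+2\tr(ST).
\end{equation}

We claim that $\partial_\nu N(\omega)\le0$ on $\partial\Omega$. Fix a boundary point, and let $\mathrm{II}$ be the shape operator there: $\mathrm{II}\,u=\partial_u\nu$ for tangent $u$, and $\mathrm{II}\,\nu=0$. Convexity of $\Omega$ gives $\mathrm{II}\succeq0$. Differentiating $\omega\nu=0$ along a tangent vector $u$ yields $(\partial_u\omega)\nu=-\omega\,\mathrm{II}\,u$. Since $\omega$ is a curl, $\partial_k\omega_{ij}+\partial_i\omega_{jk}+\partial_j\omega_{ki}=0$. For tangent $u,v$ it follows that
\begin{equation*}
u^\ts(\partial_\nu\omega)v=-v^\ts(\partial_u\omega)\nu+u^\ts(\partial_v\omega)\nu=-u^\ts(\mathrm{II}\,\omega+\omega\,\mathrm{II})v .
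\end{equation*}
Because $G\nu=0$ and $G$ is skew-symmetric, only these tangential components enter $G:\partial_\nu\omega$. Therefore
\begin{equation*}
\partial_\nu N(\omega)=G:\partial_\nu\omega=-2\tr(\mathrm{II}\,T)\le0 .
\end{equation*}

By \eqref{green}, $\int_\Omega LN(\omega)\,\pi\le0$. Now integrate \eqref{bochner} against $\pi$ and let $\delta\to0$. The lemma follows, since $T\to|\omega|$ uniformly.
\end{proof}

\begin{lemma}\label{lem3}
Suppose that $(Su,u)+(Sv,v)>0$ on $\overline\Omega$ for all orthonormal $u,v$. Then for every smooth vector field $\alpha$ there is a smooth $\beta$ with
\begin{equation}\label{bvp}
\vec L\beta=\alpha\quad\text{in }\Omega,\qquad(\beta,\nu)=0,\quad(\curl\beta)\nu=0\quad\text{on }\partial\Omega .
\end{equation}
\end{lemma}
\begin{proof}
These are the absolute boundary conditions for the Hodge Laplacian on one-forms. They define a regular elliptic problem, and $\Delta$ is self-adjoint in $L^2(\Omega)$ on the $H^2$ fields that satisfy them \cite[Chapter 5, Section 9]{Tay}. The operator $\vec L$ differs from $\Delta$ by terms of lower order. So \eqref{bvp} is a Fredholm problem of index zero, with smooth solutions for smooth data. It suffices to prove uniqueness.

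Let $\alpha=0$. Lemma \ref{lem2} and \eqref{normal} force $\curl\beta=0$. Since $\Omega$ is convex, $\beta=\nabla g$ for some $g$, with $\partial_\nu g=0$ and $\nabla Lg=0$. The constant $Lg$ vanishes by \eqref{green}. Applying \eqref{green} to $g^2$ gives $2\int_\Omega|\nabla g|^2\pi=\int_\Omega L(g^2)\pi=0$. Hence $\beta=0$.
\end{proof}

\subsection{Main proof}
From now on $\pi$ is again the invariant density on $\R^d$. Let $\Omega_r=\{|x|<r\}$.

\begin{lemma}\label{lem4}
Let $b_n\to b$ in $C^\infty_{\mathrm{loc}}$. Let $\pi_n$ be the invariant density of the reflected diffusion in $\Omega_n$ with drift $b_n$, normalized by $\pi_n(0)=\pi(0)$. Then $\pi_n\to\pi$ in $C^\infty_{\mathrm{loc}}$.
\end{lemma}
\begin{proof}
By Harnack's inequality and interior elliptic estimates, $(\pi_n)$ is relatively compact in $C^\infty_{\mathrm{loc}}$. Every limit is a positive solution of $\Delta m=\nabla\cdot(mb)$ on $\R^d$, with $m(0)=\pi(0)$. The diffusion \eqref{sde} is recurrent, since it has an invariant probability measure. For a recurrent diffusion, the positive solutions of this equation are all proportional \cite[Section 4.3]{Pin}. Thus $m=\pi$.
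\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $b_n(x)=b(x)-x/n$. Its Jacobian has the same skew-symmetric part $A$, and $S_n=S+\I/n$. Since $K>0$, condition \eqref{C} gives $(Su,u)+(Sv,v)\ge0$. So $b_n$ satisfies both \eqref{C} and the hypothesis of Lemma \ref{lem3}. Take $\pi_n$ from Lemma \ref{lem4} and put $\gamma_n=\nabla\log\pi_n-b_n$.

Given $\alpha\in C_c^\infty(\R^d;\R^d)$, solve \eqref{bvp} in $\Omega_n$ for the drift $b_n$, and let $\omega=\curl\beta$. By \eqref{key}, \eqref{point} and Lemma \ref{lem2},
\begin{equation*}
\Big|\int_{\Omega_n}(\gamma_n,\alpha)\pi_n\Big|=\Big|\int_{\Omega_n}A:\omega\;\pi_n\Big|\le K\int_{\Omega_n}\tr(S_n|\omega|)\pi_n\le\frac K2\int_{\Omega_n}\|\curl\alpha\|_1\pi_n .
\end{equation*}
Letting $n\to\infty$ proves \eqref{circ}.

By \eqref{circ}, the map $\curl\alpha\mapsto2\int(\gamma,\alpha)\pi$ is a well-defined linear functional of norm at most $K$ on a subspace of $L^1(\pi;\R^{d\times d})$, where $\R^{d\times d}$ carries the trace norm. Extend it by the Hahn--Banach theorem. The dual of the trace norm is the operator norm, so the extension is represented by a measurable matrix field with $\|J\|\le K$ almost everywhere. Replacing $J$ by its skew-symmetric part preserves this bound and the pairing with $\curl\alpha$. This gives \eqref{weak}.
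\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By \eqref{weak}, the integral in \eqref{sector} equals $\int(J\nabla f,\nabla g)\pi$.

(ii) Extend $(\cdot,\cdot)$ bilinearly to $\mathbb C^d$. On complex $H^1(\pi)$ consider the form
\begin{equation*}
\mathcal E(g,f)=\int\big((\I+J)\nabla\bar f,\nabla g\big)\pi .
\end{equation*}
For $g=g_1+ig_2$ we have $\mathrm{Re}\,\mathcal E(g,g)=\|\nabla g\|_\pi^2$, and
\begin{equation*}
|\mathrm{Im}\,\mathcal E(g,g)|=2\Big|\int(J\nabla g_1,\nabla g_2)\pi\Big|\le K\|\nabla g\|_\pi^2 .
\end{equation*}
The form is thus closed and sectorial. Its associated operator has all the properties in (ii) \cite[Theorems VI.2.1 and IX.1.24]{Kato}.

It remains to identify the semigroup of this operator with $P_t$. For real $g\in C_c^\infty$, the function $u=\int_0^\infty e^{-t}P_tg\,dt$ is bounded and smooth, and $u-Lu=g$. Testing with $\chi_R^2u$ and using \eqref{ibp} gives
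\begin{equation*}
\|\chi_R\nabla u\|_\pi^2\le\|u\|_\infty\|g\|_\infty+CR^{-1}\|\chi_R\nabla u\|_\pi .
\end{equation*}
Hence $u\in H^1(\pi)$. By \eqref{ibp} and density, $\int u\bar f\pi+\mathcal E(u,f)=\int g\bar f\pi$ for all $f\in H^1(\pi)$. The two resolvents agree on a dense set, so the semigroups coincide.

(iii) The Poincar\'e inequality gives $\|P_t\|\le e^{-t/C_P}$ on mean-zero functions, so $\tau\le C_P$. Conversely, let $\tau<\infty$ and let $f\in H^1(\pi)$ be real with mean zero. Then $u=\int_0^\infty P_tf\,dt$ solves $-Lu=f$, and $\|\nabla u\|_\pi^2=\int uf\pi\le\tau\|f\|_\pi^2$. Therefore
\begin{equation*}
\|f\|_\pi^2=\mathcal E(u,f)\le\sqrt{(1+K^2)\tau}\;\|f\|_\pi\|\nabla f\|_\pi .\qedhere
\end{equation*}
\end{proof}

\subsection{The converse and two extensions}
\begin{proof}[Proof of Theorem \ref{thmC}]
Each drift $\theta(b-\nabla V)$ is strongly contractive, so its SDE does not explode and has an invariant density. If $b$ satisfies \eqref{C}, then so does this drift, and Corollary \ref{cor} applies.

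For the other direction, fix a point $x_0$ and an orthonormal pair $u,v$. Let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$. For $\eta,m>0$ put
\begin{equation*}
Q=\eta\I+m\Pi,\qquad V(x)=(b(x_0),x)+\tfrac12\big(Q(x-x_0),x-x_0\big).
\end{equation*}
Inequality \eqref{sector} is invariant under the rescaling $y=\sqrt\theta(x-x_0)$. It therefore holds for the drift
\begin{equation*}
b_\theta(y)=\sqrt\theta\,\big(b(x_0+y/\sqrt\theta)-b(x_0)\big)-Qy .
\end{equation*}
Since $(b_\theta(y),y)\le-\eta|y|^2$, the invariant measures have second moments at most $d/\eta$, and are tight. As $\theta\to\infty$, $b_\theta(y)\to-My$ locally uniformly, where $M=Q-\nabla b(x_0)$. Every weak limit of the invariant measures solves the limiting stationary equation. It is thus the centered Gaussian whose covariance satisfies $M\Sigma+\Sigma M^\ts=2\I$. The integral in \eqref{sector} equals $-\int(fLg+(\nabla f,\nabla g))\pi$, so the inequality passes to the limit.

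The linear drift $-My$ has the constant stream matrix $J_m=M\Sigma-\I$. By density, \eqref{sector} extends to linear $f$ and $g$, which gives $\|J_m\|\le K$. From $(\I+J_m)M^\ts=M\Sigma M^\ts=M(\I-J_m)$ we get
\begin{equation}\label{lyap}
MJ_m+J_mM^\ts=M-M^\ts=-2A(x_0).
\end{equation}
Let $J_\infty$ be a limit point of $J_m$ as $m\to\infty$. Dividing \eqref{lyap} by $m$ shows that $\Pi J_\infty+J_\infty\Pi=0$. Hence $J_\infty=s(uv^\ts-vu^\ts)$ with $|s|\le K$. Now multiply \eqref{lyap} by $u^\ts$ on the left and by $v$ on the right. The terms containing $\Pi$ vanish, and in the limit
\begin{equation*}
s\big[(S(x_0)u,u)+(S(x_0)v,v)+2\eta\big]=-2(u,A(x_0)v).
\end{equation*}
Using $|s|\le K$ and letting $\eta\to0$ gives \eqref{C}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmI}]
Let the compact set lie in $\Omega_r$. For $m>0$, choose a smooth compactly supported $\zeta\colon[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,r]$ and $|s\zeta'(s)|\le\kappa/(4m)$. This is possible because $\int_r^\infty ds/s=\infty$. The field $w(x)=m\zeta(|x|)x$ has a symmetric Jacobian, which equals $m\I$ on $\Omega_r$ and is at least $-\frac\kappa4\I$ everywhere.

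Put $\hat b=b-w$, so that $\hat A=A$ and $\hat S=S+\nabla w$. For $m$ large, $\hat b$ satisfies $(\mathrm C_{2K})$ on $\R^d$, and $(\hat Su,u)+(\hat Sv,v)\ge\kappa/2$ everywhere. By \eqref{normal},
\begin{equation}\label{hat}
|A:\omega|+\|\omega\|_1\le C\tr(\hat S|\omega|).
\end{equation}
Here and below, constants do not depend on $n$.

Choose $\rho$ with $\operatorname{supp}w\subset\Omega_\rho$. For $n>\rho+1$, let $\pi_n$ and $\hat\pi_n$ be the invariant densities in $\Omega_n$ for $b$ and $\hat b$, both equal to $\pi(0)$ at the origin. Let $\gamma_n,\hat\gamma_n$ be the corresponding irreversible parts. By Harnack's inequality, $q=\pi_n/\hat\pi_n$ satisfies $C^{-1}\le q\le C$ on $\overline\Omega_\rho$. On $\Omega_n\setminus\overline\Omega_\rho$ the two drifts agree, so $\pi_n\gamma_n=\hat\pi_n(\nabla q+q\hat\gamma_n)$. In this annulus, therefore,
\begin{equation*}
\nabla\cdot(\hat\pi_n\nabla q)+\hat\pi_n(\hat\gamma_n,\nabla q)=0,\qquad\partial_\nu q=0\quad\text{on }\partial\Omega_n .
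\end{equation*}
The maximum principle and Hopf's lemma extend the bounds on $q$ to all of $\Omega_n$.

Given $\alpha\in C_c^\infty(\R^d;\R^d)$, solve \eqref{bvp} in $\Omega_n$ for the drift $\hat b$, and put $\omega=\curl\beta$. By \eqref{hodge}, $\alpha$ is the sum of a gradient and $D\omega-\omega w$, where $D$ is defined with $b$. Then \eqref{green} and \eqref{key} give
\begin{equation*}
\int_{\Omega_n}(\gamma_n,\alpha)\pi_n=\int_{\Omega_n}\big[A:\omega-(\gamma_n,\omega w)\big]\pi_n .
\end{equation*}
By Lemma \ref{lem4}, $|\gamma_n|\le C$ on the support of $w$. Using \eqref{hat}, the bounds on $q$, and Lemma \ref{lem2} for $\hat b$, we obtain
\begin{equation*}
\Big|\int_{\Omega_n}(\gamma_n,\alpha)\pi_n\Big|\le C\int_{\Omega_n}\tr(\hat S|\omega|)\hat\pi_n\le C'\int_{\Omega_n}\|\curl\alpha\|_1\pi_n .
\end{equation*}
Let $n\to\infty$ and apply the Hahn--Banach theorem as before.
\end{proof}

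\begin{proof}[Proof of Corollary \ref{corH}]
The invariant measure exists, is unique and has a finite first moment \cite[Section 6.3]{DZ}. For $n\ge2$, let $\Pi_n$ be the projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$. Let $F_n$ be a mollification of $\Pi_nF|_{H_n}$ at scale $1/n$. The drift $b_n=\mathcal A+F_n$ on $H_n$ has $S\succeq\lambda\I$ and $\|A\|\le\Lambda$. It satisfies \eqref{C} with $K=\Lambda/\lambda$.

Let $X$ start from $\mu$. Let $X^n$ solve the SDE with drift $b_n$ and noise $\Pi_nW$, started from its invariant measure $\mu_n$. The noise cancels in $Z=X^n-\Pi_nX$, and
\begin{equation*}
\frac d{ds}|Z_s|\le-\lambda|Z_s|+\Lambda\big(n^{-1}+|X_s-\Pi_nX_s|\big).
\end{equation*}
Hence $\limsup_{s\to\infty}\mathbb E|X^n_s-X_s|$ tends to zero as $n\to\infty$. Both processes are stationary, so $(X^n_0,X^n_t)$ converges in law to $(X_0,X_t)$.

Let $f,g$ be bounded Lipschitz functions on $H$. By Corollary \ref{cor}, the functions $z\mapsto\int(P^n_zf)\bar g\,d\mu_n$ are holomorphic in the stated sector, and bounded by $\|f\|_{L^2(\mu_n)}\|g\|_{L^2(\mu_n)}$. For $z=t>0$ they converge to $\int(P_tf)\bar g\,d\mu$. By Vitali's theorem, this limit has a holomorphic extension bounded by $\|f\|_{L^2(\mu)}\|g\|_{L^2(\mu)}$. Bounded Lipschitz functions are dense in $L^2(\mu)$, and the result follows.
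\end{proof}

\section{Dissipation of relative Fisher information}\label{sec4}
We do not differentiate the Fisher information, since its derivative contains $\nabla^2\log\pi$. We compare it with the Wasserstein speed of the curve $t\mapsto p_t$, which contracts at the rate $\lambda$. The comparison at time zero uses the bound on $J$, and the comparison at time $t$ uses its skew-symmetry.

\begin{proof}[Proof of Theorem \ref{thmF}]
For \eqref{F1} we may assume $\FI(p_0\|\pi)<\infty$. Write $p_t=h_t\pi$.

\emph{Step 1: the initial speed.} Let $u$ be smooth, with $\nabla u$ and $Lu$ bounded. Since $\nabla h_0\in L^1(\pi)$, mollification shows that \eqref{ibp} holds with $f=\chi_Rh_0$ and $g=u$. Letting $R\to\infty$ and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{speed0}
\Big|\int Lu\;p_0\Big|^2=\Big|\int\big((\I+J)\nabla h_0,\nabla u\big)\pi\Big|^2\le(1+K^2)\,\FI(p_0\|\pi)\int|\nabla u|^2p_0 .
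\end{equation}

\emph{Step 2: contraction of the speed.} Two solutions of \eqref{sde} driven by the same noise satisfy $|X_t^x-X_t^y|\le e^{-\lambda t}|x-y|$. For $g\in C_c^\infty$ this gives
\begin{equation*}
|\nabla P_tg|^2\le e^{-2\lambda t}P_t|\nabla g|^2 .
\end{equation*}
Also $P_tg$ is smooth and $LP_tg=P_tLg$ is bounded. Applying \eqref{speed0} to $u=P_tg$, we get
\begin{equation}\label{speedt}
\Big|\int Lg\;p_t\Big|\le\sigma\Big(\int|\nabla g|^2p_t\Big)^{1/2},\qquad\sigma^2=(1+K^2)e^{-2\lambda t}\FI(p_0\|\pi).
\end{equation}

\emph{Step 3: from the speed to the Fisher information.} For $t>0$ the function $h=h_t$ is smooth and positive. For $0<\delta<1$ let
\begin{equation*}
\varphi(r)=\log\frac{r+\delta}{r+\delta^{-1}},\qquad r\ge0 .
\end{equation*}
This function is bounded, and $0<\varphi'(r)\le1/r$. Moreover $\varphi^2\le C_\delta\varphi'$, because both $\varphi^2$ and $\varphi'$ are of order $r^{-2}$ at infinity. Put
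\begin{equation*}
g=\chi_R^2\varphi(h),\qquad Y_R^2=\int\chi_R^2\varphi'(h)|\nabla h|^2\pi<\infty .
\end{equation*}
By \eqref{ibp} and $(J\nabla h,\nabla h)=0$,
\begin{equation*}
-\int Lg\;p_t=Y_R^2+2\int\chi_R\varphi(h)\big((\I+J)\nabla h,\nabla\chi_R\big)\pi\ge Y_R^2-\frac CR\,Y_R ,
\end{equation*}
with $C$ independent of $R$. Since $h\varphi'(h)\le1$, we also have $(\int|\nabla g|^2p_t)^{1/2}\le Y_R+C/R$. So \eqref{speedt} gives
\begin{equation*}
Y_R^2\le\sigma\Big(Y_R+\frac CR\Big)+\frac CR\,Y_R .
\end{equation*}
Letting $R\to\infty$, Fatou's lemma yields $\int\varphi'(h)|\nabla h|^2\pi\le\sigma^2$. As $\delta\downarrow0$, $\varphi'(r)$ increases to $1/r$. This proves \eqref{F1}.

\emph{Step 4: regularization.} Suppose first that $h_0$ is bounded above and below by positive constants. Then $h_s=P_s^*h_0$ obeys the same bounds. The adjoint semigroup $P_s^*$ is analytic, and is associated with the adjoint of the form $\mathcal E$. For $s>0$ we may therefore compute
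\begin{equation*}
\frac d{ds}\KL(p_s\|\pi)=-\int\big((\I+J)\nabla h_s,\nabla\log h_s\big)\pi=-\FI(p_s\|\pi).
\end{equation*}
Applying \eqref{F1} between the times $s$ and $t$ and integrating in $s$,
\begin{equation*}
\FI(p_t\|\pi)\int_0^te^{2\lambda(t-s)}ds\le(1+K^2)\int_0^t\FI(p_s\|\pi)\,ds\le(1+K^2)\,\KL(p_0\|\pi).
\end{equation*}
For a general $h_0$ of finite entropy, apply this to the normalized truncations of $h_0$ at the levels $1/n$ and $n$. They converge in $L^1(\pi)$, and their entropies converge. The solutions at time $t$ then converge in $L^1(\pi)$, and lower semicontinuity of $\FI$ gives \eqref{F2}.
\end{proof}

\section{Examples}\label{sec5}
\begin{example}[Equality]\label{ex1}
Take the example of Feng and Li: $d=2$ and $b=-(\I+\mathbb J)\nabla U$, where $\mathbb J=\left(\begin{smallmatrix}0&c\\-c&0\end{smallmatrix}\right)$ and $\pi=e^{-U}$. Here
\begin{equation*}
\nabla\cdot b=-\Delta U,\qquad\partial_1b_2-\partial_2b_1=c\,\Delta U .
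\end{equation*}
If $U$ is subharmonic, \eqref{C} holds with $K=|c|$, with equality at every point. Testing \eqref{sector} with $f=x_1\chi_R$ and $g=x_2\chi_R$ and letting $R\to\infty$ shows that the best sector constant is $|c|$. So no stream matrix has smaller norm. The same argument applies in any dimension to $b=-(\I+\mathbb J)x$ with $\|\mathbb J\|=K$.
\end{example}

\begin{example}[A bistable system]
The FitzHugh--Nagumo type drift
\begin{equation*}
b(x)=(x_1-x_1^3+x_2,\;-x_1-2x_2)
\end{equation*}
has two sinks and a saddle. Its curl is $-2$ and its divergence is $-1-3x_1^2$, so $(\mathrm C_2)$ holds. For every $\varepsilon>0$, the spectrum of $-\varepsilon\Delta-(b,\nabla)$ in $L^2$ of its invariant measure lies in $\{|\mathrm{Im}\,z|\le2\,\mathrm{Re}\,z\}$.
\end{example}

\begin{example}[An interface model without a Hamiltonian]
Let $E\subset\mathbb Z^n$ be finite. Consider heights $x\in\R^E$, extended by zero, with discrete gradient $\mathrm d x$. Let
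\begin{equation*}
b(x)=-\mathrm d^*a(\mathrm dx),
\end{equation*}
where $a\colon\R^n\to\R^n$ is smooth, $\|\nabla a\|\le\Lambda$ and $(\nabla a\,\xi,\xi)\ge\kappa|\xi|^2$ with $\kappa>0$. The map $a$ need not be a gradient. Then
\begin{equation*}
(Su,u)\ge\kappa\|\mathrm du\|_{\ell^2}^2,\qquad|(Au,v)|\le\Lambda\|\mathrm du\|_{\ell^2}\|\mathrm dv\|_{\ell^2}.
\end{equation*}
So \eqref{C} holds with $K=\Lambda/\kappa$. The sector constant and the prefactor in Theorem \ref{thmF} are uniform in $E$, although the contraction rate tends to zero as $E$ increases to $\mathbb Z^n$. In particular $\FI(p_t\|\pi)\le(1+\Lambda^2/\kappa^2)\,\KL(p_0\|\pi)/t$ in every volume.
\end{example}

\begin{example}[The Fisher information can increase]\label{ex4}
In $\R^3$ let $b=-(\I+\mathbb J)Qx$, where
\begin{equation*}
Q=\operatorname{diag}(1,4,9),\qquad\mathbb J_{kk}=0,\qquad\mathbb J_{kl}=\frac{3kl}{2(l^2-k^2)}\quad(k\ne l).
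\end{equation*}
With $e=(1,1,1)^\ts$,
\begin{equation*}
M:=\tfrac12(\mathbb JQ-Q\mathbb J)=\tfrac34\,Q^{1/2}(ee^\ts-\I)Q^{1/2}.
\end{equation*}
Thus $S=Q+M$ is positive definite, and Theorem \ref{thmF} applies with $\lambda>0$. Start from a translate of $\pi=\mathcal N(0,Q^{-1})$. Then $p_t=\mathcal N(m_t,Q^{-1})$ and $\FI(p_t\|\pi)=|y_t|^2$, where $y_t=Qm_t$. Hence
\begin{equation*}
\frac d{dt}\FI(p_t\|\pi)=-2\big((Q-M)y_t,y_t\big).
\end{equation*}
For $y_0=Q^{-1/2}e$ this derivative equals $3$ at $t=0$. No criterion that yields monotone decay of $\FI$ can cover this drift.
\end{example}

\begin{example}[Contractivity alone gives no sector]\label{ex5}
In $\R^2$ let $b=-x+a(x)(-x_2,x_1)$, with $a=\frac12\log(1+|x|^2)$. Then $S\succeq\frac12\I$, and $\pi$ is the standard Gaussian. For $g=(x_1+ix_2)^n$ we have $-Lg=n(1-ia)g$. The ratio of the imaginary part to the real part of $-\int\bar g\,Lg\,\pi$ therefore has modulus
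\begin{equation*}
\int a|x|^{2n}\pi\Big/\int|x|^{2n}\pi ,
\end{equation*}
which tends to infinity with $n$. After cutting off $g$, this shows that \eqref{sector} fails for every $K$.
\end{example}

\section*{Appendix: The angle of the flow in Wasserstein space}
This interpretation is not used in the proofs. Let $f=\log(p/\pi)$. Feng and Li write the Fokker--Planck equation as $\partial_tp=\nabla\cdot(p\nabla(f+\phi))$, where $\nabla\cdot(p\nabla\phi)=\nabla\cdot(p\gamma)$. By \eqref{ibp}, the same equation is
\begin{equation*}
\partial_tp=\nabla\cdot\big(p(\I+J)\nabla f\big).
\end{equation*}
So $\nabla\phi$ is the orthogonal projection of $J\nabla f$ onto gradients in $L^2(p)$. It is orthogonal to $\nabla f$, and at most $K$ times as long. Under \eqref{C}, the velocity of the flow therefore makes an angle of at most $\arctan K$ with the steepest descent direction of $\KL(\cdot\|\pi)$, and
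\begin{equation*}
\FI(p\|\pi)\le\int|\nabla(f+\phi)|^2p\le(1+K^2)\,\FI(p\|\pi).
\end{equation*}
The middle term is the squared speed used in Section \ref{sec4}. It is also four times the Donsker--Varadhan functional, which Maes, Neto\v cn\'y and Wynants \cite{MNW} proposed as a Lyapunov functional out of equilibrium. That a contractive flow slows down is a familiar principle. Theorem \ref{thm1} is what transfers it to the Fisher information.

\begin{thebibliography}{99}
\bibitem{Ao} P. Ao, \emph{Potential in stochastic differential equations: novel construction}, J. Phys. A 37 (2004).
\bibitem{AC} A. Arnold and E. Carlen, \emph{A generalized Bakry--Emery condition for non-symmetric diffusions}, EQUADIFF 99, World Scientific, 2000.
\bibitem{ACJ} A. Arnold, E. Carlen and Q. Ju, \emph{Large-time behavior of non-symmetric Fokker--Planck type equations}, Commun. Stoch. Anal. 2 (2008).
\bibitem{BE} D. Bakry and M. \'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Springer, 1985.
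\bibitem{BG} F. Bolley and I. Gentil, \emph{Phi-entropy inequalities for diffusion semigroups}, J. Math. Pures Appl. 93 (2010).
\bibitem{CG} P. Cattiaux and A. Guillin, \emph{Semi log-concave Markov diffusions}, S\'eminaire de Probabilit\'es XLVI, Springer, 2014.
\bibitem{CFMP} R. Chill, E. Fa\v sangov\'a, G. Metafune and D. Pallara, \emph{The sector of analyticity of the Ornstein--Uhlenbeck semigroup on $L^p$ spaces with respect to invariant measure}, J. London Math. Soc. 71 (2005).
\bibitem{DP} L. Da Costa and G. A. Pavliotis, \emph{The entropy production of stationary diffusions}, arXiv:2212.05125.
\bibitem{DL} G. Da Prato and A. Lunardi, \emph{Sobolev regularity for a class of second order elliptic PDE's in infinite dimension}, Ann. Probab. 42 (2014).
\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Ergodicity for Infinite Dimensional Systems}, Cambridge University Press, 1996.
\bibitem{EL} A. Eberle and F. L\"orler, \emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.
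\bibitem{FL} Q. Feng and W. Li, \emph{Entropy dissipation via Information Gamma calculus: Non-reversible stochastic differential equations}, arXiv:2011.08058.
\bibitem{FZL} Q. Feng, X. Zuo and W. Li, \emph{Fisher information dissipation for time inhomogeneous stochastic differential equations}, arXiv:2402.01036.
\bibitem{FJ} J. Fontbona and B. Jourdain, \emph{A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations}, Ann. Probab. 44 (2016).
\bibitem{Fu} M. Fuhrman, \emph{Analyticity of transition semigroups and closability of bilinear forms in Hilbert spaces}, Studia Math. 115 (1995).
\bibitem{GL} A. Gaudilli\`ere and C. Landim, \emph{A Dirichlet principle for non reversible Markov chains and some recurrence theorems}, Probab. Theory Related Fields 158 (2014).
\bibitem{HHS} F. H\'erau, M. Hitrik and J. Sj\"ostrand, \emph{Supersymmetric structures for second order differential operators}, St. Petersburg Math. J. 25 (2014).
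\bibitem{HSU} H. Hess, R. Schrader and D. A. Uhlenbrock, \emph{Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds}, J. Differential Geom. 15 (1980).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, second edition, Springer, 1976.
\bibitem{KOI} A. Kolchinsky, N. Ohga and S. Ito, \emph{Cycle affinity and winding localize eigenvalues of Markov generators}, arXiv:2605.15884.
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
\bibitem{MCF} Y.-A. Ma, T. Chen and E. B. Fox, \emph{A complete recipe for stochastic gradient MCMC}, Advances in Neural Information Processing Systems 28, 2015.
\bibitem{MR} Z.-M. Ma and M. R\"ockner, \emph{Introduction to the Theory of (Non-Symmetric) Dirichlet Forms}, Springer, 1992.
\bibitem{MvN} J. Maas and J. van Neerven, \emph{Boundedness of Riesz transforms for elliptic operators on abstract Wiener spaces}, J. Funct. Anal. 257 (2009).
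\bibitem{MNW} C. Maes, K. Neto\v cn\'y and B. Wynants, \emph{Monotonic return to steady nonequilibrium}, Phys. Rev. Lett. 107 (2011).
\bibitem{MPRS} G. Metafune, J. Pr\"uss, A. Rhandi and R. Schnaubelt, \emph{$L^p$-regularity for elliptic operators with unbounded coefficients}, Adv. Differential Equations 10 (2005).
\bibitem{Mi} L. Michel, \emph{Around supersymmetry for semiclassical second order differential operators}, Proc. Amer. Math. Soc. 144 (2016).
\bibitem{MW} P. Monmarch\'e and S. Wang, \emph{Logarithmic Sobolev inequalities for non-equilibrium steady states}, arXiv preprint, 2024.
\bibitem{Mu} J. S. Muldowney, \emph{Compound matrices and ordinary differential equations}, Rocky Mountain J. Math. 20 (1990).
\bibitem{Pin} R. G. Pinsky, \emph{Positive Harmonic Functions and Diffusion}, Cambridge University Press, 1995.
\bibitem{TK} S. T\u anase-Nicola and J. Kurchan, \emph{Metastable states, transitions, basins and borders at finite temperatures}, J. Stat. Phys. 116 (2004).
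\bibitem{Tay} M. E. Taylor, \emph{Partial Differential Equations I: Basic Theory}, second edition, Springer, 2011.
\end{thebibliography}
\end{document}
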